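\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Cov{\mathrm{Cov}}
\def\dd{\,\mathrm{d}}
\def\ii{\mathrm{i}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\Large\textbf{The Number of Terms Needed in Expansions for the High-Dimensional Bingham Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Psi_d(\Sigma)$ be the normalizing constant of the Bingham distribution on the unit sphere in $\R^d$, and suppose that $\Sigma$ has Frobenius norm at most $\gamma_0d^{r/2}$, with $\gamma_0>0$ and $r\ge0$ fixed. Bagyan and Richards showed that finitely many terms of the zonal polynomial series approximate $\Psi_d(\Sigma)$ as $d\to\infty$ when $r<1$. We ask how many terms are needed, in the worst case and for a fixed relative accuracy, if the terms may be combined by an arbitrary function. A bounded number suffices if $r<2$, or if $r=2$ and $\gamma_0<1/2$. For $r=2$ the number is $(2\lceil4\gamma_0^2\rceil-2+o(1))\log d/\log\log d$. For $2<r<5/2$ it is asymptotic to $8\gamma_0^2(5-2r)d^{r-2}\log d/\log\log d$; for $5/2\le r\le5$ it is of order $d^{r/5}$; and for $r>5$ it equals $d$ for all large $d$. The lower bounds come from explicit pairs of matrices whose series begin with the same terms. The same growth rates hold for the least degree of a polynomial in $\Sigma$ that approximates the covariance matrix with a fixed relative error in every direction.
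\end{abstract}

\section{Introduction}

For $d\ge2$, let $\dd x$ be the uniform probability measure on the unit sphere $\mathcal S^{d-1}\subset\R^d$. The \textit{Bingham distribution} \cite{Bingham} with real symmetric matrix parameter $\Sigma$ has density $\exp(x'\Sigma x)/\Psi_d(\Sigma)$, where
\begin{equation}\label{eq_series}
\Psi_d(\Sigma)=\int_{\mathcal S^{d-1}}\exp(x'\Sigma x)\dd x=\sum_{k=0}^\infty\frac{(1/2)_k}{(d/2)_k}\frac{C_{(k)}(\Sigma)}{k!}.
\end{equation}
Here $(a)_k$ is the rising factorial, and the zonal polynomials $C_{(k)}$ are generated by
\begin{equation}\label{eq_gf}
\sum_{k=0}^\infty\frac{(1/2)_k}{k!}C_{(k)}(\Sigma)u^k=\det(I_d-u\Sigma)^{-1/2}=\exp\Big(\sum_{j=1}^\infty\frac{\tr(\Sigma^j)}{2j}u^j\Big);
\end{equation}
see \cite{BR1,James}. We write $X$ for a random vector with this distribution and $\|\Sigma\|$ for the Frobenius norm.

Bagyan and Richards \cite{BR1} assumed only that $\|\Sigma\|\le\gamma_0d^{r/2}$ with $0\le r<1$. They proved that the terms of \eqref{eq_series} of degree greater than $m$ have sum $O(d^{-(m+1)(1-r)/2})$, and they approximated $\Cov(X)$ by polynomials in $\Sigma$. In \cite{BR2} they treated the Stiefel manifolds and gave remainder bounds that hold for every $r$; for fixed $m$, those bounds tend to zero only if $r<1$. Larger parameters can be handled by methods that use the individual eigenvalues of $\Sigma$, such as the saddlepoint approximations of Kume and Wood \cite{KW} and the uniform expansions of Wu, Zhang, and Zhang \cite{WZZ}. Guionnet and Ma\"ida \cite{GM} found the limit of $d^{-1}\log\Psi_d(\Sigma)$ for eigenvalues of order $d$, and showed that beyond a phase transition it depends on the largest eigenvalue.

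In this article we determine how far the approach of \cite{BR1} can be taken. A poor partial sum is not by itself an obstruction, because the same terms might give a good approximation after centering, taking logarithms, or forming Pad\'e approximants. We therefore allow \textit{any} function of the terms of degree at most $m$. By \eqref{eq_gf}, this is the same as allowing any function of $\tr(\Sigma),\ldots,\tr(\Sigma^m)$. We find that no bounded $m$ suffices once $\|\Sigma\|$ may be as large as $\gamma_0d$ with $\gamma_0>1/2$, and we obtain matching upper and lower bounds on $m$ from that point onward.

Several of our tools come from other subjects. Distributions with equal moments were built from Chebyshev polynomials by Kong and Valiant \cite{KV}, who studied the recovery of spectra in the Wasserstein distance. Compositions of Chebyshev polynomials with a polynomial mapping appear in Geronimo and Van Assche \cite{GVA}. Annihilating outlying eigenvalues and applying a Chebyshev polynomial to the others is a standard device for Krylov methods; see Axelsson and Lindskog \cite{AL}, and Bhattacharjee, \textit{et al.} \cite{BJMMR} for its use in spectral density estimation. We also use Carleman's inequality for regularized determinants \cite{Simon}, and a steepest descent contour as in Baik and Lee \cite{BL}. Wasserstein estimates do not settle our problem, since a bounded shift of one eigenvalue of size $d$ can change $\Psi_d(\Sigma)$ by a constant factor. The step function at $r=2$ and the factor $5-2r$ arise from matrices that have a tight cluster of eigenvalues just above $d/2$, together with many small eigenvalues that conceal the position of the cluster.

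Section \ref{sec_const} contains the results for the normalizing constant, and Section \ref{sec_cov} those for the covariance matrix. Section \ref{sec_app} discusses their practical meaning and their limitations. The proofs are collected in Appendix \ref{sec_proofs}.

\section{The number of terms needed for the normalizing constant}\label{sec_const}

Fix $\gamma_0>0$ and $r\ge0$, put $\rho=\gamma_0d^{r/2}$, and let $\cB_d$ be the set of real symmetric $d\times d$ matrices with $\|\Sigma\|\le\rho$. We use the abbreviations
$$
\ell_d=\frac{\log d}{\log\log d},\qquad N=\frac{4\rho^2}{d^2}=4\gamma_0^2d^{r-2},\qquad K=\lceil N\rceil-1.
$$
A matrix in $\cB_d$ has at most $K$ eigenvalues greater than $d/2$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants for all large $d$.

Write $\Sigma\sim_m\Lambda$ if $\tr(\Sigma^j)=\tr(\Lambda^j)$ for $j=1,\ldots,m$, that is, if the series \eqref{eq_series} for $\Sigma$ and $\Lambda$ agree through degree $m$. The least worst-case error attainable from those terms is
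$$
\cE_m=\inf_F\ \sup_{\Sigma\in\cB_d}\big|\log\Psi_d(\Sigma)-F\big(C_{(1)}(\Sigma),\ldots,C_{(m)}(\Sigma)\big)\big|,
$$
where $F:\R^m\to\R$ is arbitrary and may depend on $d$ and $\rho$. An optimal $F$ takes the midpoint of the range of $\log\Psi_d$ on each equivalence class, so
\begin{equation}\label{eq_pairs}
\cE_m=\tfrac12\sup\big\{\log[\Psi_d(\Sigma)/\Psi_d(\Lambda)]:\ \Sigma,\Lambda\in\cB_d,\ \Sigma\sim_m\Lambda\big\}.
\end{equation}
For $\epsilon>0$, let $M_d(\epsilon)$ be the least $m\ge1$ such that $\cE_m\le\epsilon$. Since $d$ traces determine the spectrum, $M_d(\epsilon)\le d$.

\begin{theorem}\label{th_const}
Fix $\gamma_0>0$, $r\ge0$, and $\epsilon>0$, and let $d\to\infty$.
\begin{itemize}
\item[(i)] If $r<2$ then $M_d(\epsilon)=1$ for all large $d$. If $r=2$ and $\gamma_0<1/2$ then $M_d(\epsilon)$ is bounded.
\item[(ii)] If $r=2$ then $M_d(\epsilon)/\ell_d\to2(\lceil4\gamma_0^2\rceil-1)$.
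\item[(iii)] If $2<r<5/2$ then $M_d(\epsilon)/(d^{r-2}\ell_d)\to8\gamma_0^2(5-2r)$.
\item[(iv)] If $5/2\le r\le5$ then $M_d(\epsilon)\asymp d^{r/5}$.
\item[(v)] If $r>5$ then $M_d(\epsilon)=d$ for all large $d$.
\end{itemize}
\end{theorem}

Parts (ii) and (iii) can be written together as
\begin{equation}\label{eq_unified}
M_d(\epsilon)=\big(2(5-2r)K+o(N)\big)\ell_d,\qquad 2\le r<5/2.
\end{equation}
The leading term does not depend on $\epsilon$. The next result shows how abruptly the accuracy is lost below it, and it also gives the optimal rate for a fixed number of terms.

\begin{proposition}\label{prop_errors}
\begin{itemize}
\item[(a)] If $t=2\rho/d<1$ then $\cE_m\le t^{m+1}/(1-t)$ for all $m\ge1$. If $r<2$ and $m\ge1$ is fixed then $\cE_m\asymp d^{-(m+1)(2-r)/2}$.
\item[(b)] Let $2\le r<5/2$, with $\gamma_0>1/2$ if $r=2$, and let $0<\delta<1$. There is $c>0$ such that, for all large $d$, $\cE_m\ge d^{\,c}$ whenever $m\le2(1-\delta)(5-2r)K\ell_d$.
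\item[(c)] There are absolute constants $c,C>0$ such that $\cE_m\ge c\rho m^{-5/2}-C$ whenever $1\le m<d$ and $m+6\le\rho^2/d^2$.
\end{itemize}
\end{proposition}

By (a), the exponent $(m+1)(1-r)/2$ of \cite{BR1} can be raised to $(m+1)(2-r)/2$, and no further, by a different use of the same terms. By (b), slightly below the threshold \eqref{eq_unified} there are two matrices with identical terms whose normalizing constants differ by a factor of at least $\exp(d^{\,c})$.

\section{The degree needed for the covariance matrix}\label{sec_cov}

The approximations to $\Cov(X)$ in \cite{BR1} are polynomials in $\Sigma$ whose scalar coefficients depend on traces of powers of $\Sigma$. We allow the coefficients to depend on $\Sigma$ in any way, and we restrict only the degree.

For $0<\epsilon<1$, let $D_d(\epsilon)$ be the least $m\ge0$ such that, for each $\Sigma\in\cB_d$, some real polynomial $p$ of degree at most $m$ satisfies
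\begin{equation}\label{eq_loewner}
(1-\epsilon)\Cov(X)\preceq p(\Sigma)\preceq(1+\epsilon)\Cov(X)
\end{equation}
in the positive semidefinite order. Define $D_d^F(\epsilon)$ in the same way, with \eqref{eq_loewner} replaced by $\|p(\Sigma)-\Cov(X)\|\le\epsilon\|\Cov(X)\|$. By symmetry, $\Cov(X)$ acts as a scalar on each eigenspace of $\Sigma$. Hence $D_d^F(\epsilon)\le D_d(\epsilon)\le d-1$, the last inequality by interpolation.

\begin{theorem}\label{th_cov}
Fix $\gamma_0>0$, $r\ge0$, and $0<\epsilon<1$. Then statements (i)--(v) of Theorem \ref{th_const} hold with $D_d(\epsilon)+1$ in place of $M_d(\epsilon)$. If $\epsilon<1/3$ then statements (iii)--(v) also hold with $D_d^F(\epsilon)+1$ in place of $M_d(\epsilon)$.
\end{theorem}

Thus, for $r>2$, no expansion of bounded degree in $\Sigma$ has uniformly small relative error in the Frobenius norm, even if its coefficients are computed from the entire spectrum.

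\section{Implications for applications}\label{sec_app}

If $\|\Sigma\|\le\rho<d/2$ then nothing more elaborate than centering is required. Put $\Sigma_0=\Sigma-d^{-1}(\tr\Sigma)I_d$, truncate the series for $\Psi_d(\Sigma_0)$ after degree $m$, and multiply by $\exp(d^{-1}\tr\Sigma)$. The proof of Proposition \ref{prop_errors}(a) shows that the relative error is at most $t^{m+1}/(1-t)$. For $d=62{,}501$, the largest dimension considered in \cite{BR1}, and $\gamma_0=r=1$, this bound is below $10^{-6}$ already for $m=2$.

A simple example shows what can happen for larger norms. For $d\ge3$, let $\Sigma=\mathrm{diag}(d,-d/2,-d/2,0,\ldots,0)$, so that $\Sigma\sim_2-\Sigma$. Lemma \ref{lem_saddle} and Stirling's formula give
$$
\log\Psi_d(\Sigma)=\tfrac12(1-\log2)d+O(1),\qquad\log\Psi_d(-\Sigma)=O(\log d).
$$
Table \ref{table_rates} lists some of the growth rates that follow from Theorem \ref{th_const}.

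\begin{table}[!ht]
\centering
\caption{Growth of $M_d(\epsilon)$ as $d\to\infty$, for fixed $\epsilon$.}\label{table_rates}
\smallskip
\begin{tabular}{ll@{\qquad\quad}ll}
\toprule
Bound on $\|\Sigma\|$ & $M_d(\epsilon)$ & Bound on $\|\Sigma\|$ & $M_d(\epsilon)$\\
\midrule
$0.4\,d$ & $O(1)$ & $d^{9/8}$ & $\sim4d^{1/4}\ell_d$\\
$0.6\,d$ & $\sim2\ell_d$ & $d^{5/4}$ & $\asymp d^{1/2}$\\
$0.8\,d$ & $\sim4\ell_d$ & $d^{3/2}$ & $\asymp d^{3/5}$\\
$d$ & $\sim6\ell_d$ & $d^{3}$ & $=d$\\
\bottomrule
\end{tabular}
\end{table}

These are worst-case statements, and particular matrices may need far fewer terms. Beyond the range of Proposition \ref{prop_errors}(a), our upper bounds show that the exact traces carry enough information; they do not supply a numerically stable algorithm. We do not determine the constant in Theorem \ref{th_const}(iv), and at the single point $(\gamma_0,r)=(1/2,2)$ we prove only that $M_d(\epsilon)=o(\ell_d)$.

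\appendix

\section{Appendix: Proofs}\label{sec_proofs}

We denote by $T_n$ the Chebyshev polynomial of the first kind, and by $c,C$ positive constants that may change from line to line. Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $\Sigma$, let $\chi_1,\ldots,\chi_d$ be the corresponding eigenvalues of $\Cov(X)$, and put $P_\Sigma(z)=\det(zI_d-\Sigma)$. The \textit{saddle point} $s=s(\Sigma)$ is the minimizer of $x-\frac12\log P_\Sigma(x)$ over $x>\lambda_1$. It is characterized by
$$
\sum_{i=1}^dw_i=1,\qquad\hbox{where}\quad w_i=\frac1{2(s-\lambda_i)}>0.
$$
Put $\sigma=(\sum_iw_i^2)^{1/2}$. From $1/d\le w_1\le1$ and the inequality between the arithmetic and harmonic means,
\begin{equation}\label{eq_s}
\lambda_1+\tfrac12\le s\le\lambda_1+\tfrac12d,\qquad s\ge\tfrac12d+d^{-1}\tr\Sigma\ge\tfrac12d-d^{-1/2}\|\Sigma\|.
\end{equation}
For a second matrix $\Lambda$, with eigenvalues $\mu_i$, we use principal logarithms to define
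$$
g(z)=\sum_{i=1}^d\big[\log(z-\mu_i)-\log(z-\lambda_i)\big].
$$
Finally, given a finite set $S\subset\R$ and $s>\max S$, we call a real polynomial $q$ \textit{admissible} for $(S,s)$ if $|q|\le1$ on $S$ and $q$ is positive and nondecreasing on $[s,\infty)$.

The following three lemmas hold with constants independent of $d$ and of the matrices. They are proved in Section \ref{sec_lemmas}.

\begin{lemma}\label{lem_saddle}
There are absolute constants $c,C>0$ such that
\begin{equation}\label{eq_twosided}
c\le\frac{\sigma\,\Psi_d(\Sigma)}{\Gamma(d/2)\,e^sP_\Sigma(s)^{-1/2}}\le C,\qquad cw_i\le\chi_i\le Cw_i\quad(1\le i\le d).
\end{equation}
If $\lambda_1>\lambda_2$ and $\sum_{i\ge2}(\lambda_1-\lambda_i)^{-1}\le2(1-\theta)$, where $\theta>0$, then $\chi_1\ge c\theta$ and
\begin{equation}\label{eq_isolated}
\big|\log\Psi_d(\Sigma)-\log\Gamma(d/2)-\lambda_1+\tfrac12\log P_\Sigma'(\lambda_1)\big|\le C_\theta,
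\end{equation}
where $C_\theta$ depends only on $\theta$.
\end{lemma}

\begin{lemma}\label{lem_compare}
For each $\epsilon>0$ there is $\delta>0$ with the following property. If $s=\max\{s(\Sigma),s(\Lambda)\}$ and $|g|\le\delta$ on $[s,\infty)$, then $|\log\Psi_d(\Sigma)-\log\Psi_d(\Lambda)|\le\epsilon$.
\end{lemma}

\begin{lemma}\label{lem_admissible}
Let $q$ be admissible for $(S,s)$ and of degree at most $m+1$.
\begin{itemize}
\item[(a)] If $\Sigma\sim_m\Lambda$, $S$ contains both spectra, and $s=\max\{s(\Sigma),s(\Lambda)\}$, then $|g|\le4\int_s^\infty\mathrm dx/q(x)$ on $[s,\infty)$.
\item[(b)] For each $\epsilon\in(0,1)$ there is $H=H(\epsilon)$ such that, if $S$ is the spectrum of $\Sigma$, $s=s(\Sigma)$, and $q(s)\ge H$, then \eqref{eq_loewner} holds for some $p$ of degree at most $m$.
\end{itemize}
\end{lemma}

\subsection{The proofs of Proposition \ref{prop_errors} and the lower bounds}

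\noindent\textit{Proof of Proposition \ref{prop_errors}(a)}:
Let $\Sigma,\Lambda\in\cB_d$ with $\Sigma\sim_m\Lambda$. Subtracting $d^{-1}(\tr\Sigma)I_d$ from both matrices preserves the relation $\sim_m$ and the ratio of the normalizing constants, and it does not increase the norms. So assume that both traces vanish. Both normalizing constants are then at least $1$, by Jensen's inequality. Since $|\tr(\Sigma^j)|\le\rho^j$ for all $j\ge1$, the series \eqref{eq_gf} is dominated coefficientwise by $(1-\rho u)^{-1/2}$. Hence the $k$th term of \eqref{eq_series} is at most $t^k$ in absolute value, and the upper bound follows from \eqref{eq_pairs}.

For the lower bound, put $n=m+1$ and $L=\rho/\sqrt n$. Take as the two spectra the zeros of $T_n(x/L)-1$ and of $T_n(x/L)+1$, each completed by $d-n$ zeros. Both matrices lie in $\cB_d$ and have trace zero. By Newton's identities their first $m$ traces agree and their $n$th traces differ by $4n(L/2)^n$. The $n$th terms of \eqref{eq_series} therefore differ by $2(L/2)^n/(d/2)_n\asymp t^n$. If $r<2$ then $t\to0$, the later terms contribute $O(t^{n+1})$, and both normalizing constants tend to $1$. $\Box$

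\medskip

All the other lower bounds come from one construction. Given points $y_0>y_1>\cdots>y_n$, $n\ge1$, let $R$ be the polynomial of degree $n$ with $R(y_i)=(-1)^i$, and put $\kappa=R'(y_0)$.

\begin{lemma}\label{lem_lower}
Let $0<\theta<1/3$, and suppose that $y_0\ge d/(2-6\theta)$ and $\sum_iy_i^2\le\rho^2$.
\begin{itemize}
\item[(a)] If $n\le d$ then $2\cE_{n-1}\ge\theta\min\{1/\kappa,\theta y_0\}-C_\theta$.
\item[(b)] If $n\le d-1$, $\epsilon<1$, and $\kappa$ is sufficiently small in terms of $\theta$ and $\epsilon$, then $D_d(\epsilon)\ge n$.
\item[(c)] If $n\le d-2$, $\epsilon<1/3$, $4y_0^2+\sum_iy_i^2\le\rho^2$, and $\kappa$ and $1/d$ are sufficiently small in terms of $\theta$ and $\epsilon$, then $D_d^F(\epsilon)\ge n+1$.
\end{itemize}
\end{lemma}

\begin{proof}
We first record some properties of $R$. For $|v|<1$, the polynomial $R-v$ has one zero in each interval $(y_i,y_{i-1})$. By continuity, for $|v|\le1$ all its zeros are real and the $i$th largest lies in $[y_i,y_{i-1}]$. Comparing that zero with $y_{i-1}$ if it is nonnegative, and with $y_i$ otherwise, shows that the squares of the zeros have sum at most $\sum_iy_i^2$.

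The zeros $z_i$ of $R+1$ satisfy $y_i\le z_i<y_0$ and $\sum_i(y_0-z_i)^{-1}=\kappa/2$. Hence
\begin{equation}\label{eq_R1}
\sum_{i=1}^n\frac1{y_0-y_i}\le\frac\kappa2,\qquad R(y_0+u)+1\le2e^{\kappa u/2}\quad(u\ge0).
\end{equation}
To the right of its largest zero, $R$ is increasing and convex, and $\log(R+1)$ is concave. That zero is therefore at most $y_0-1/\kappa$, and
\begin{equation}\label{eq_R2}
0\le R\le1,\qquad0\le\frac{R''}{R'}\le\frac{R'}{R+1}\le\kappa\qquad\hbox{on }[y_0-1/\kappa,\,y_0].
\end{equation}
If $l_i$ is the $i$th Lagrange basis polynomial for the points $y_0,\ldots,y_n$, then $(-1)^il_i$ and its derivative are nonnegative on $[y_0,\infty)$. Thus every polynomial $f$ of degree at most $n$ satisfies
\begin{equation}\label{eq_R3}
|f'(y_0)|\le\kappa\max_i|f(y_i)|,\qquad|f(x)|\le R(x)\max_i|f(y_i)|\quad(x\ge y_0).
\end{equation}
We may assume that $\kappa\le\theta$, since otherwise (a) is trivial.

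(a) Let $y_0-\min\{1/\kappa,\theta y_0\}\le\lambda\le y_0$. Let $\Sigma_\lambda$ be the diagonal matrix whose characteristic polynomial is proportional to $x^{d-n}(R(x)-R(\lambda))$. These matrices lie in $\cB_d$, and by Newton's identities they all have the same first $n-1$ traces. The largest eigenvalue of $\Sigma_\lambda$ is $\lambda$, and it is simple. We have $d/(2\lambda)\le(1-3\theta)/(1-\theta)\le1-2\theta$, so by \eqref{eq_R2},
$$
\sum_{i\ge2}\frac1{\lambda-\lambda_i}=\frac{d-n}\lambda+\frac{R''(\lambda)}{2R'(\lambda)}\le2(1-\theta).
$$
By \eqref{eq_isolated}, up to a term independent of $\lambda$ and an error of at most $C_\theta$, $\log\Psi_d(\Sigma_\lambda)$ equals $\lambda-\frac12\log(\lambda^{d-n}R'(\lambda))$. The derivative of this function is
$$
1-\frac{d-n}{2\lambda}-\frac{R''(\lambda)}{2R'(\lambda)}\ge\theta.
$$
Now apply \eqref{eq_pairs} to the two extreme values of $\lambda$.

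(b) Let $\Sigma$ have eigenvalues $y_0,\ldots,y_n$, completed by zeros. By \eqref{eq_R1} and Lemma \ref{lem_saddle}, the eigenvalue of $\Cov(X)$ belonging to $y_0$ is at least $c\theta$, and the one belonging to $y_i$, $i\ge1$, is at most $C/(y_0-y_i)$. Suppose that $p$ has degree less than $n$ and satisfies \eqref{eq_loewner}. Applying \eqref{eq_R3} to $f(x)=(x-y_0)p(x)$ gives $(1-\epsilon)c\theta\le p(y_0)=f'(y_0)\le2C\kappa$, which is false for small $\kappa$.

(c) Let $u\ge1/\theta$ be a large constant, and suppose that $u\le y_0$ and $\kappa u\le1/2$. Let $\Sigma\in\cB_d$ have eigenvalues $y_0+u,y_0,\ldots,y_n$, completed by zeros. As in (b), $\chi_1\ge c\theta$ and $\chi_i\le C/u$ for $i\ge2$. Since $\sum_i\chi_i=1$, we have $\|\Cov(X)\|^2\le\chi_1^2+C/u$. Let $p$ have degree at most $n$, and put $\Delta=\|p(\Sigma)-\Cov(X)\|$. By \eqref{eq_R1}, $R(y_0+u)\le2$, so \eqref{eq_R3} gives
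$$
\chi_1-\Delta\le p(y_0+u)\le2(\Delta+C/u).
$$
Thus $\Delta\ge\frac13(\chi_1-2C/u)$, which exceeds $\epsilon\|\Cov(X)\|$ if $u$ is large in terms of $\theta$ and $\epsilon$.
\end{proof}

\noindent\textit{Proof of Proposition \ref{prop_errors}(c) and the lower bounds for $r\ge5/2$}:
Take $y_i=L\cos(\pi i/n)$ with $L=\rho/\sqrt{n+5}$. Then $R(x)=T_n(x/L)$, $\kappa=n^2/L$, and $4y_0^2+\sum_iy_i^2\le\rho^2$. If $L\ge d$ then Lemma \ref{lem_lower} applies with $\theta=1/6$. The choice $n=m+1$ gives Proposition \ref{prop_errors}(c).

For $5/2\le r\le5$, take $n=\lfloor c_0d^{r/5}\rfloor$. Then $L\sim\gamma_0c_0^{-1/2}d^{2r/5}$ and $\kappa\to c_0^{5/2}/\gamma_0$, so a sufficiently small constant $c_0>0$ gives the lower bounds in (iv) of both theorems. For $r>5$, take $n=d$, $d-1$, and $d-2$ in the three parts of the lemma. Then $L\ge d$ for large $d$ and $\kappa\to0$, which proves (v) of both theorems. $\Box$

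\medskip

\noindent\textit{Proof of Proposition \ref{prop_errors}(b) and the lower bounds for $2\le r<5/2$}:
We may assume that $K\ge1$. Fix $\eta\in(0,1)$. If $r=2$, put $k=K$ and take $\eta$ so small that $k(1+\eta)^3\le N$. If $r>2$, put $k=\lfloor N/(1+\eta)^3\rfloor$. For large $d$, define
$$
\beta=\tfrac12(1+\eta)d,\qquad a=\frac d{\sqrt{\log d}},\qquad j=\lfloor2(1-\eta)(5-2r)\ell_d\rfloor,
$$
and
\begin{equation}\label{eq_composite}
U(x)=\frac{x-\beta}{\beta-a}\,T_j(x/a),\qquad R(x)=T_k(U(x)),\qquad n=k(j+1).
\end{equation}
Let $y_0>\beta$ solve $U(y_0)=1$. Since $T_j(y_0/a)\ge\beta/a$, we have $y_0\le\beta+a$.

At the $j+2$ points $y_0>a>a\cos(\pi/j)>\cdots>-a$, the values of $U$ alternate in sign and have modulus at least $1$. Number the intervals between these points $l=0,\ldots,j$ from the right. On the $l$th interval, moving leftward, choose points at which $(-1)^lU=\cos(\pi i/k)$ for $i=0,\ldots,k$, beginning with $y_0$ when $l=0$. Discard the point with $i=k$ unless $l=j$. At the point indexed by $(l,i)$ we have $R=(-1)^{lk+i}$, so this produces $y_0>\cdots>y_n$ whose associated polynomial is the $R$ in \eqref{eq_composite}. All but $k$ of the points lie in $[-a,a]$. Since $ja^2=o(d^2)$,
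$$
\sum_{i=0}^ny_i^2\le ky_0^2+(kj+1)a^2=(1+o(1))k\beta^2\le\frac{1+o(1)}{1+\eta}\,\rho^2.
$$
If $r>2$ then also $y_0^2=o(\rho^2)$.

Logarithmic differentiation of $U$ at $y_0$ gives
$$
\kappa=k^2U'(y_0)\le k^2\,\frac{T_j(y_0/a)+j}{\beta-a}.
$$
Here $k^2=O(d^{2r-4})$ and $T_j(y_0/a)\le(2y_0/a)^j=d^{(1-\eta)(5-2r)+o(1)}$. Therefore $\kappa\le d^{-\eta(5-2r)+o(1)}$. As $n=o(d)$, Lemma \ref{lem_lower} applies with $\theta=\eta/(3+3\eta)$, and part (c) of that lemma applies when $r>2$. Finally,
$$
n\ge\Big(\frac{1-\eta}{(1+\eta)^3}-o(1)\Big)\,2(5-2r)K\ell_d.
$$
Since $\eta$ can be arbitrarily small and $\cE_m$ is nonincreasing in $m$, we obtain Proposition \ref{prop_errors}(b) and the lower bounds in (ii) and (iii) of both theorems. $\Box$

\subsection{The proofs of the upper bounds in Theorems \ref{th_const} and \ref{th_cov}}

Theorem \ref{th_const}(i) follows from Proposition \ref{prop_errors}(a). For Theorem \ref{th_cov}(i), apply Lemma \ref{lem_admissible}(b) with $q(x)=(x/\rho)^{m+1}$, noting that $s/\rho\ge d/(2\rho)-d^{-1/2}$ by \eqref{eq_s}.

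In the remaining cases we treat the two problems in parallel. For the covariance matrix, $S$ is the spectrum of $\Sigma\in\cB_d$ and $s=s(\Sigma)$. For the normalizing constant, $S$ is the union of the spectra of $\Sigma,\Lambda\in\cB_d$ and $s=\max\{s(\Sigma),s(\Lambda)\}$. In both problems we put $b=s-\frac12\ge\max S$.

Given $a,\omega>0$ and integers $j\ge0$, $h\ge2$, let $S_0=\{y\in S:|y|>a,\ y<b-\omega\}$ and
\begin{equation}\label{eq_q}
q(x)=\Big(\frac xb\Big)^jT_h\Big(1+\frac{2(x-b)}\omega\Big)\prod_{y\in S_0}\frac{x-y}{b-y}.
\end{equation}
Suppose that $a\le b/4$ and $\omega\le b/2$. Then $q$ vanishes on $S_0$, and $|q|\le1$ on $[b-\omega,b]$. The other points of $S$ lie in $[-a,a]$, where the Chebyshev factor has modulus at most $(5b/\omega)^h$ and each factor with $y<0$ has modulus at most $1$. So $q$ is admissible provided that
\begin{equation}\label{eq_cond}
\Big(\frac ba\Big)^j\ge\Big(\frac{5b}\omega\Big)^h\prod_{y\in S_0,\ y>0}\frac{2b}{b-y}.
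\end{equation}
All derivatives of $T_h$ at $1$ are nonnegative and $T_h''(1)=h^2(h^2-1)/3\ge h^4/4$. Hence $q(b+u)\ge h^4u^2/(2\omega^2)$ for $u\ge0$, and
\begin{equation}\label{eq_qlarge}
q(s)\ge\frac{h^4}{8\omega^2},\qquad\int_s^\infty\frac{\mathrm dx}{q(x)}\le\frac{4\omega^2}{h^4}.
\end{equation}

\medskip

\noindent\textit{The case $5/2\le r\le5$}:
Take $a=\rho^{4/5}$ and $h=\lceil C_0\rho^{2/5}\rceil$. Since $\sum_{y\in S}y^2\le2\rho^2$, we have $|S_0|\le2\rho^{2/5}$. If $b\ge4a$, take $\omega=a$ and $j=3(h+|S_0|)$; then \eqref{eq_cond} holds because $(b/a)^3\ge5b/a$. If $b<4a$, take $\omega=5a$ and omit the first factor in \eqref{eq_q}. In that case $S\subset S_0\cup[b-\omega,b]$, so $q$ is again admissible and satisfies \eqref{eq_qlarge}.

In either case $q$ has degree $O(\rho^{2/5})$ and $h^4/\omega^2\ge C_0^4/25$. For $C_0$ large in terms of $\epsilon$, Lemmas \ref{lem_compare} and \ref{lem_admissible} and \eqref{eq_pairs} give the upper bounds in (iv). $\Box$

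\medskip

\noindent\textit{The case $2\le r<5/2$}:
Fix $\eta>0$ and put
$$
A=(5-2r)K,\qquad n=\lceil(2A+\eta N)\ell_d\rceil,\qquad\xi=\exp\big(-(\log\log d)^2\big).
$$
It suffices to show that $M_d(\epsilon)$ and $D_d(\epsilon)$ are at most $n+o(N\ell_d)$. Throughout, $d$ is large and all estimates are uniform over $\cB_d$. If $r=2$, let $\omega=1/2$. If $r>2$, let
$$
\omega=N^2/(\log d)^6,\qquad h=\lceil N/\log d\rceil,
$$
so that $h/\sqrt\omega\ge(\log d)^2$. In both cases $\log(d/\omega)=(5-2r+o(1))\log d$. By \eqref{eq_s},
\begin{equation}\label{eq_b}
\tfrac12d\big(1-O(d^{-1/4})\big)\le b\le\rho+\tfrac12d.
\end{equation}

\textit{Step 1: The eigenvalues near the saddle point.}
Call an eigenvalue \textit{near} if it exceeds $(1-\xi)b$. The number $k$ of near eigenvalues of $\Sigma$ satisfies
\begin{equation}\label{eq_k}
k\le(1-\xi)^{-2}N\,(d/2b)^2\le(1+o(1))N.
\end{equation}
Call $\Sigma$ \textit{exceptional} if $r=2$ and $k>K$, and likewise for $\Lambda$. By \eqref{eq_k}, this requires that $N$ be an integer and $k=N$. Define
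$$
\Pi=\prod_{\lambda_i>b/2}\frac{b+\omega}{b+\omega-\lambda_i}.
$$
There are $O(N)$ factors. Those belonging to near eigenvalues are at most $2b/\omega$, and the others are at most $1/\xi=d^{o(1)}$. The first inequality in \eqref{eq_k} gives $k\log(2b/d)\le CN$. Hence
\begin{equation}\label{eq_Pi}
\Pi\le d^{A+o(N)}\qquad\hbox{if $\Sigma$ is not exceptional.}
\end{equation}

\textit{Step 2: Exceptional matrices.}
Suppose that $\Sigma$ is exceptional in the covariance problem, or that both matrices are exceptional in the other problem. By \eqref{eq_b}, each eigenvalue $y$ that is not near satisfies
$$
y^2\le N\big(\tfrac14d^2-(1-\xi)^2b^2\big)=O(\xi d^2),
$$
so $|y|/s\le\xi^{1/3}$. Let $q(x)=d^2(x/s)^j\prod_y(x-y)/(s-y)$, where $y$ runs over the near points of $S$. The product has at most $2N$ factors, each of which is $O(d)$ on $S$. So $q$ is admissible for some $j\ge2$ with $j=O(\log d/(\log\log d)^2)=o(\ell_d)$. Since $q(s)=d^2$ and $\int_s^\infty\mathrm dx/q(x)\le s/d^2\to0$, Lemmas \ref{lem_compare} and \ref{lem_admissible} settle these cases. By symmetry, we may assume from now on that $\Sigma$ is not exceptional.

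\textit{Step 3: The covariance matrix.}
Let $a=d\log\log d/\sqrt{\log d}$. At most $\rho^2/a^2=o(N\ell_d)$ eigenvalues lie outside $[-a,a]$, and
\begin{equation}\label{eq_gain}
(b/a)^n\ge d^{A+\eta N/2-o(N)}.
\end{equation}
If $r>2$, use \eqref{eq_q} with $j=n$. Since $b+\omega-y\le2(b-y)$ for $y\in S_0$, the right-hand side of \eqref{eq_cond} is at most $e^{O(N)}4^{|S_0|}\Pi\le d^{A+o(N)}$. So $q$ is admissible, and $q(s)\to\infty$ by \eqref{eq_qlarge}. If $r=2$, then $s=b+\omega$, and we use
$$
q(x)=H\Big(\frac xs\Big)^n\prod_{y\in S,\ |y|>a}\frac{x-y}{s-y}.
$$
On $[-a,a]$ its modulus is at most $H(a/b)^n4^{o(\ell_d)}\Pi\le1$, by \eqref{eq_Pi} and \eqref{eq_gain}. In both cases $q$ has degree $n+o(N\ell_d)$, and Lemma \ref{lem_admissible}(b) completes the proof of Theorem \ref{th_cov}.

\textit{Step 4: The normalizing constant.}
Let $\Sigma\sim_{n-1}\Lambda$. Applying Step 3 to both spectra would lose a factor of two, so we use instead the regularized determinant
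$$
G_\Sigma(u)=\prod_{i=1}^d(1-u\lambda_i)e^{u\lambda_i}.
$$
The inequality $|(1-v)e^v|\le e^{|v|^2/2}$ gives Carleman's bound $|G_\Sigma(u)|\le\exp(\rho^2|u|^2/2)$. The entire function $G_\Sigma-G_\Lambda$ has a zero of order at least $n$ at the origin. Let $\re z\ge b+\omega$. Schwarz's lemma on the disc $|u|\le\sqrt n/\rho$, which contains $1/z$, gives
\begin{equation}\label{eq_schwarz}
|G_\Sigma(1/z)-G_\Lambda(1/z)|\le2\Big(\frac{e\rho^2}{nb^2}\Big)^{n/2}\le2\Big(\frac C{\ell_d}\Big)^{n/2}\le d^{-A-\eta N/2+o(N)}.
\end{equation}

To bound $G_\Sigma(1/z)$ from below, put $v=\lambda_i/z$. If $|\lambda_i|\le b/2$ then $|(1-v)e^v|\ge e^{-|v|^2}$. If $|\lambda_i|>b/2$ then $|e^v|\ge\exp(-2\lambda_i^2/b^2)$, while $|1-v|$ is at least $1$ for $\lambda_i<0$ and at least $1-\lambda_i/(b+\omega)$ for $\lambda_i>0$. Thus
$$
|G_\Sigma(1/z)|\ge e^{-2\rho^2/b^2}/\Pi\ge d^{-A-o(N)}.
$$
As $\tr\Sigma=\tr\Lambda$, we have $e^{g(z)}=G_\Lambda(1/z)/G_\Sigma(1/z)$. So \eqref{eq_schwarz} gives $|e^{g(z)}-1|\le d^{-\eta N/2+o(N)}$. Since $g$ is continuous on the half-plane and vanishes at infinity,
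\begin{equation}\label{eq_halfplane}
|g(z)|\le\tau:=d^{-\eta N/3}\qquad\hbox{for }\re z\ge b+\omega.
\end{equation}
If $r=2$ then $b+\omega=s$, and Lemma \ref{lem_compare} finishes the proof.

\textit{Step 5: Extension to the saddle point when $r>2$.}
Let $\nu=\sum_i(\delta_{\mu_i}-\delta_{\lambda_i})$, a signed measure of total mass zero. Put $x_0=b+2\omega$ and $v(y)=2\omega/(x_0-y)$, so that $0<v\le1$ on $S$. By \eqref{eq_halfplane} and Cauchy's estimates on the disc $|z-x_0|\le\omega$,
$$
\Big|\int v^l\dd\nu\Big|=\frac{(2\omega)^l}{(l-1)!}\,|g^{(l)}(x_0)|\le l\,2^l\tau\le4^l\tau,\qquad l\ge1.
$$
The coefficients of $T_l(2v-1)$ alternate in sign, and $|T_l(-9)|\le18^l$. Therefore
\begin{equation}\label{eq_chebmom}
\Big|\int T_l(2v-1)\dd\nu\Big|\le\min\{18^l\tau,\,2d\}.
\end{equation}
For $s\le x\le x_0$ we have $x-y=(x_0-y)(1-tv(y))$, where $t=(x_0-x)/(2\omega)$ lies in $[0,1-1/(4\omega)]$. Put $\alpha=(1-\sqrt{1-t})/(1+\sqrt{1-t})$, so that $0\le\alpha\le e^{-1/\sqrt\omega}$. Then
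$$
\log\big[(1+\alpha)^2(1-tv)\big]=\log\big[1-2\alpha(2v-1)+\alpha^2\big]=-2\sum_{l=1}^\infty\frac{\alpha^l}lT_l(2v-1).
$$
The integral of the left-hand side against $\nu$ is $g(x)-g(x_0)$. Using the first bound in \eqref{eq_chebmom} for $l\le h$ and the second for $l>h$, we obtain
$$
|g(x)|\le3\cdot18^h\tau+4d\sqrt\omega\,e^{-h/\sqrt\omega}\longrightarrow0.
$$
Together with \eqref{eq_halfplane}, this shows that $g\to0$ uniformly on $[s,\infty)$. Lemma \ref{lem_compare} and \eqref{eq_pairs} complete the proof of Theorem \ref{th_const}. $\Box$

\subsection{The proofs of Lemmas \ref{lem_saddle}, \ref{lem_compare}, and \ref{lem_admissible}}\label{sec_lemmas}

Let $\cC$ be the contour formed by the two rays $\arg\zeta=\pm2\pi/3$, oriented upward. For every $x>\lambda_1$,
\begin{equation}\label{eq_hankel}
\Psi_d(\Sigma)=\frac{\Gamma(d/2)}{2\pi\ii}\int_{x+\cC}e^z\prod_{i=1}^d(z-\lambda_i)^{-1/2}\dd z.
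\end{equation}
This representation is known; see \cite{KW} and \cite[Theorem 2.2]{WZZ}. For large $x$ it follows from \eqref{eq_series}, \eqref{eq_gf}, and Hankel's formula for $1/\Gamma$, and Cauchy's theorem then permits any $x>\lambda_1$.

\medskip

\noindent\textit{Proof of Lemma \ref{lem_saddle}}:
Put $\psi(u)=u-\log(1+u)$ and
$$
\Phi(\zeta)=\zeta-\frac12\sum_{i=1}^d\log(1+2w_i\zeta)=\frac12\sum_{i=1}^d\psi(2w_i\zeta),\qquad J=\frac1{2\pi\ii}\int_\cC e^{\Phi(\zeta)}\dd\zeta.
$$
By \eqref{eq_hankel}, $\Psi_d(\Sigma)=\Gamma(d/2)e^sP_\Sigma(s)^{-1/2}J$. For $t\ge0$,
$$
\frac{\mathrm d}{\mathrm dt}\re\psi(te^{\pm2\pi\ii/3})=-\frac{t(1+t)}{2(1-t+t^2)}\le-\frac t{2(1+t)},
$$
so $\re\psi(te^{\pm2\pi\ii/3})\le-t^2/(4+4t)$. Since $w_i\le\sigma$, it follows that
\begin{equation}\label{eq_decay}
\re\Phi(\zeta)\le-\frac{\sigma^2|\zeta|^2}{2(1+2\sigma|\zeta|)},\qquad\zeta\in\cC.
\end{equation}
Hence $\sigma J\le C$.

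For the lower bound we pass to the path of steepest descent. For $0<y<\pi d/2$, the function $x\mapsto\im\Phi(x+\ii y)$ has positive derivative and increases from $y-\pi d/2$ to $y$. It therefore has a unique zero $x(y)$, which is smooth in $y$ and tends to $-\infty$ as $y\uparrow\pi d/2$. The Taylor series of $\psi$ gives
$$
|\Phi(\zeta)-\sigma^2\zeta^2|\le\frac12\sum_{j\ge3}\frac{(2\sigma|\zeta|)^j}j\le\frac12\sigma^2|\zeta|^2\qquad\hbox{if }\sigma|\zeta|\le\tfrac15.
$$
For $0<y\le1/(8\sigma)$, this shows that $\im\Phi$ has opposite signs at $\pm y+\ii y$. Hence $|x(y)|<y$ and $\Phi(x(y)+\ii y)\ge-1$ for such $y$. For fixed $\Sigma$ we have $e^{\Phi(\zeta)}=O(e^{\re\zeta})$ on $\im\zeta\ge1$, so the upper half of $\cC$ may be deformed to this path. By conjugate symmetry, and because $\Phi$ is real on the path,
$$
J=\frac1\pi\int_0^{\pi d/2}e^{\Phi(x(y)+\ii y)}\dd y\ge\frac1{8\pi e\sigma}.
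$$
This proves the first part of \eqref{eq_twosided}.

Since $\chi_i=\partial\log\Psi_d/\partial\lambda_i$, differentiation of \eqref{eq_hankel} gives
\begin{equation}\label{eq_varphi}
\chi_i=w_i\,\varphi(w_i/\sigma),\qquad\varphi(v)=\frac1{2\pi\ii J}\int_\cC\frac{e^{\Phi(\zeta)}}{1+2v\sigma\zeta}\dd\zeta,\quad0\le v\le1.
\end{equation}
On $\cC$ we have $|1+2v\sigma\zeta|\ge\sqrt3/2$. By \eqref{eq_decay} and $\sigma J\ge c$, the real function $\varphi$ satisfies $|\varphi|\le C$ and $|\varphi'|\le C$. As $\varphi(0)=1$, there is an absolute $v_0\in(0,1]$ such that $\varphi\ge1/2$ on $[0,v_0]$. Next, \eqref{eq_hankel} in dimension $d+2$ shows that
$$
\sigma v\,\varphi(v)=\frac{\Psi_{d+2}(\Sigma\oplus\lambda I_2)}{d\,\Psi_d(\Sigma)},\qquad\lambda=s-\frac1{2\sigma v}.
$$
The right-hand side increases with $\lambda$, so $v\varphi(v)$ is increasing. Thus $\varphi\ge v_0/2$ on $[0,1]$, which completes the proof of \eqref{eq_twosided}.

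Finally, suppose that $\sum_{i\ge2}(\lambda_1-\lambda_i)^{-1}\le2(1-\theta)$. Then $w_1\ge\theta$, so $\chi_1\ge c\theta$, $\theta\le\sigma\le1$, and $\frac12\le s-\lambda_1\le1/(2\theta)$. Moreover,
$$
0\le\sum_{i\ge2}\log\frac{s-\lambda_i}{\lambda_1-\lambda_i}\le\sum_{i\ge2}\frac{s-\lambda_1}{\lambda_1-\lambda_i}\le\frac1\theta.
$$
Substituting these bounds into \eqref{eq_twosided} gives \eqref{eq_isolated}. $\Box$

\medskip

\noindent\textit{Proof of Lemma \ref{lem_compare}}:
It suffices to take a sequence of pairs, of arbitrary dimensions, along which $\sup_{[s,\infty)}|g|\to0$, and to show that $\Psi_d(\Lambda)/\Psi_d(\Sigma)\to1$. By symmetry, assume that $s=s(\Sigma)$. Put $\tilde w_i=1/(2(s-\mu_i))$, $\tilde\sigma=(\sum_i\tilde w_i^2)^{1/2}$, and $\beta=1-\sum_i\tilde w_i\ge0$. Define
$$
\tilde\Phi(\zeta)=\beta\zeta+\frac12\sum_{i=1}^d\psi(2\tilde w_i\zeta)=\Phi(\zeta)-\tfrac12\big[g(s+\zeta)-g(s)\big],
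$$
and let $\tilde J$ be the corresponding integral over $\cC$. By \eqref{eq_hankel}, $\Psi_d(\Lambda)/\Psi_d(\Sigma)=e^{-g(s)/2}\tilde J/J$.

Let $\sigma_*=\max\{\sigma,\tilde\sigma\}$ and $\Omega=\mathbb C\setminus(-\infty,-\frac12]$. The function $\psi(2v\zeta)/v^2$ extends continuously to $(v,\zeta)\in[0,1]\times\Omega$. So $\Phi(\zeta/\sigma_*)$ and $\tilde\Phi(\zeta/\sigma_*)-\beta\zeta/\sigma_*$ are locally bounded on $\Omega$, uniformly along the sequence. The difference $(\tilde\Phi-\Phi)(\zeta/\sigma_*)$ tends to zero for $\zeta\ge0$, and taking $\zeta=1$ shows that $\beta/\sigma_*$ is bounded. By Vitali's theorem, the difference tends to zero locally uniformly on $\Omega$. Its second derivative at $0$ is $2(\tilde\sigma^2-\sigma^2)/\sigma_*^2$, so $\sigma/\sigma_*\to1$ and $\tilde\sigma/\sigma_*\to1$.

Since $\beta\ge0$, the bound \eqref{eq_decay} holds also for $\tilde\Phi$, with $\tilde\sigma$ in place of $\sigma$. Dominated convergence now gives $\sigma_*(\tilde J-J)\to0$. As $\sigma_*J\ge c$, we conclude that $\tilde J/J\to1$. $\Box$

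\medskip

\noindent\textit{Proof of Lemma \ref{lem_admissible}}:
For $x\ge s$, the polynomial $p_x(y)=(1-q(y)/q(x))/(x-y)$ has degree at most $m$ in $y$, and
\begin{equation}\label{eq_resolvent}
\Big|p_x(y)-\frac1{x-y}\Big|\le\frac1{q(x)(x-y)},\qquad y\in S.
\end{equation}

(a) We have $\tr p_x(\Sigma)=\tr p_x(\Lambda)$, and each of the sums $\sum_i(x-\lambda_i)^{-1}$ and $\sum_i(x-\mu_i)^{-1}$ is at most $2$. So \eqref{eq_resolvent} gives $|g'(x)|\le4/q(x)$. Now integrate, using $g(\infty)=0$.

(b) The functions $v\mapsto1/(1+tv)$, $t\ge0$, span a dense subspace of $C[0,1]$, because their derivatives with respect to $t$ at $t=0$ yield all monomials. The functions $\varphi$ in \eqref{eq_varphi} lie in a fixed compact subset of $C[0,1]$, by the Arzel\`a--Ascoli theorem. Hence for each $\delta>0$ there is $B=B(\delta)$ such that every such $\varphi$ is uniformly within $\delta$ of a finite sum $\sum_lb_l/(1+t_lv)$ with $t_l\ge0$ and $\sum_l|b_l|\le B$. Put $x_l=s+t_l/(2\sigma)$, so that
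$$
\frac{w_i}{1+t_lw_i/\sigma}=\frac1{2(x_l-\lambda_i)}.
$$
By \eqref{eq_varphi} and \eqref{eq_resolvent}, the polynomial $p=\frac12\sum_lb_lp_{x_l}$ satisfies $|p(\lambda_i)-\chi_i|\le(\delta+B/H)w_i$ for all $i$. Since $w_i\le\chi_i/c$, we obtain \eqref{eq_loewner} by choosing first $\delta$ small and then $H$ large. $\Box$

\end{document}
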